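# DELETED ESTIMATES AND CONFIDENCE BOUNDS FOR MONOTONE RULES

Claude

*Autonomous unpublished manuscript*

A two-class decision rule is trained on $n$ independent observations, and its probability of error $L_n$ must be bounded from those same observations. Call a symmetric rule monotone if a new observation can change a decision only in favor of its own label. For such rules we modify the deleted estimate: with each observation we also delete a random fraction $p$ of its class. For every distribution, $L_n$ exceeds the modified estimate by more than $p+5t/(np)$ with probability at most $4e^{-t}$. Let $\sigma^2=n\pi_0\pi_1$, where $\pi_0,\pi_1$ are the class probabilities. If $1\le t\le\sigma$, a choice of $p$ depending on $n$, $t$ and $\sigma$ puts the resulting upper bound within order $(t/\sigma)^{1/2}$ of $L_n$ in the mean. The ordinary deleted estimate is within order $\sigma^{-1/2}$. For large $\sigma$, and for $t$ above an absolute constant, no procedure improves either order uniformly over monotone rules and distributions.

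---

Let $X$ be an observation in an arbitrary measurable space and let $\theta\in\{0,1\}$ be its label. Write $\pi_y=P[\theta=y]$ and let $\mu_y$ be the law of $X$ given $\theta=y$. The data $D_n$ consist of $n$ independent copies $(X_1,\theta_1),\dots,(X_n,\theta_n)$ of $(X,\theta)$, and are independent of $(X,\theta)$. A *rule* is a measurable function $\delta(x;D)\in\{0,1\}$, defined for samples $D$ of every finite size and symmetric in the members of $D$. With $\theta(n)=\delta(X;D_n)$, the probability of error of the trained rule is

$$L_n=P[\theta(n)\ne\theta\mid D_n]. \tag{1}$$

It is never less than the Bayes risk $R^*$.

Let $S_n$ count the indices $j$ for which the rule, trained without $(X_j,\theta_j)$, misclassifies $X_j$. The ratio $S_n/n$ is Cover's deleted estimate [4]. Wagner [18] proved that it tends in probability to $R$ if $L_n$ does and if $P[\theta(n)\ne\theta(n+1)]\to0$. The second hypothesis is now called stability. The finite sample form of his theorem, due to Rogers, Devroye and Wagner ([15], [7]; see [5], Theorem 24.2), says that every symmetric rule satisfies

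$$E(S_n/n-L_n)^2\le 1/n+6P[\theta(n-1)\ne\theta(n)]. \tag{2}$$

The last probability was bounded for local rules in [15] and [6]. For kernel rules it was bounded in [7], with a constant depending on the range of the kernel. Some restriction on the rule is needed, because there are rules whose error no statistic can estimate for all distributions [11], [8].

Our question is how to obtain from $D_n$ an upper bound on $L_n$ which is close to $L_n$ and fails with exponentially small probability. Inequality (2) does not supply one: to reach confidence $1-e^{-t}$ by Chebyshev's inequality, the root mean square error must be multiplied by $e^{t/2}$. This matters in the application that motivated [18], the choice among ways of reducing a raw observation to a vector. There are usually a great many reductions and tuning constants to choose from, and the bound has to hold for all of them at once.

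Exponential inequalities are known in several cases:

- nearest neighbor rules in Euclidean space, with constants depending on the dimension and the number of neighbors [6];
- rules whose loss is uniformly insensitive to each observation [9], [2];
- rules that compress the sample [3], [10];
- shrinking error regions that avoid the data and have bounded complexity [12].

The rules studied here need have none of these properties. Write $D+(x',y)$ for $D$ with one observation added. We call $\delta$ *monotone* if

$$\delta(x;D+(x',0))\le\delta(x;D)\le\delta(x;D+(x',1))\qquad\text{for all }x,x',D. \tag{3}$$

Tuning constants may depend on $n$, but they stay fixed when observations are deleted. Both examples of [18] are monotone, and many others are given below. Rules such as support vector machines and trees with data-dependent splits are in general not monotone, and the theorems do not cover them.

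For $0\le p\le1$, delete $(X_j,\theta_j)$ and also delete each other observation *with label $\theta_j$*, independently with probability $p$. Let $e_j(p)$ be the conditional probability, given $D_n$, that the rule trained on what remains misclassifies $X_j$. The *thinned deleted estimate* is

$$T_n(p)=n^{-1}\sum_{j=1}^n e_j(p). \tag{4}$$

Thus $T_n(0)=S_n/n$. Drawing one independent deletion pattern for each $j$ approximates $T_n(p)$ to within $(t/2n)^{1/2}$ with probability at least $1-2e^{-t}$. This takes $n$ evaluations of the rule, the same number as $S_n$.

**THEOREM 1.** *If $\delta$ is monotone then, for every distribution of $(X,\theta)$, every $n\ge1$, $0<p\le1$ and $t>0$, the statistic*

$$U_n=T_n(p)+p+\frac{5t}{np}$$

*satisfies*

$$P[L_n>U_n]\le4e^{-t}. \tag{5}$$

No stability is assumed. On average at most $k=np$ extra observations are deleted at a time. A test set of size $k$ would give a deviation of order $(t/k)^{1/2}$, whereas the corresponding term in $U_n$ has order $t/k$. Moreover, (5) concerns the rule trained on all of the data.

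The next theorem shows that thinning costs little. It also shows that Wagner's stability hypothesis holds automatically for monotone rules when both classes have positive probability.

**THEOREM 2.** *Let $\delta$ be monotone, $n\ge2$ and $\sigma=(n\pi_0\pi_1)^{1/2}>0$. Then*

$$P[\theta(n-1)\ne\theta(n)]\le\frac1{2\sigma},\qquad E(S_n/n-L_n)^2\le\frac1n+\frac3\sigma, \tag{6a}$$

$$ET_n(p)-EL_n\le\frac{np+1}{\sigma}. \tag{6b}$$

*If $1\le t\le\sigma$ and $np=(t\sigma)^{1/2}$, then*

$$E|U_n-L_n|\le23\,(t/\sigma)^{1/2}. \tag{6c}$$

For class probabilities bounded away from zero, the order in (6c) is $t^{1/2}n^{-1/4}$. The choice $np=t^{1/2}n^{1/4}$ then gives the same order and requires no knowledge of the distribution.

These orders are the best possible, even for procedures that know the class probabilities and the full description of the rule.

**THEOREM 3.** *There are absolute constants $c>0$ and $\sigma_0$ such that the following statements hold whenever $\sigma=(n\pi_0\pi_1)^{1/2}\ge\sigma_0$. Each asserts the existence of a monotone rule on a finite space and of a finite family of distributions with class probabilities $\pi_0,\pi_1$.*

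*(a) There are a rule and a family such that every statistic $V$ has $E|V-L_n|\ge c\,\sigma^{-1/2}$ for some member of the family.*

*(b) For each $t\ge3$ there are a rule and a family with this property: if a statistic $V$ satisfies $P[L_n>V]\le e^{-t}$ throughout the family, then for some member*

$$E(V-L_n)^+\ge c\,\min\{1,(t/\sigma)^{1/2}\}.$$

*The statistics may be randomized.*

**EXAMPLE 1.** Rank the observations by any measurable dissimilarity from $x$. Break ties by independent uniform marks, regarded as part of the observations, and then by label. Let $\theta_{(r)}$ be the label of rank $r$, let $w_1\ge w_2\ge\dots\ge0$, and decide 1 when $\sum_r w_r\theta_{(r)}$ reaches a fixed threshold. Inserting a label $y$ at rank $i$ changes the sum by

$$yw_i-\sum_{r\ge i}(w_r-w_{r+1})\theta_{(r)}.$$

This is nonnegative for $y=1$ and nonpositive for $y=0$, so the rule is monotone. Theorems 1 and 2 therefore hold uniformly over the weights, the number of neighbors and the space.

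If $w_r=0$ for $r>k$, a decision changes only when one of the $k$ nearest observations is deleted. Hence $ET_n(p)-EL_n\le k(p+1/n)$. For $1\le t\le n/k$ and $p=(t/kn)^{1/2}$ this gives $E(U_n-L_n)\le8(kt/n)^{1/2}$, whatever the class probabilities.

**EXAMPLE 2.** Let $K$ be any nonnegative measurable function and decide 1 when

$$\sum_i(2\theta_i-1)K(x,X_i)\ge0.$$

This rule is monotone. Window, histogram and Gaussian kernel rules are special cases, and the constants in Theorems 1 and 2 do not involve $K$. Any increasing Boolean function of monotone rules, such as a vote with nonnegative weights, is again monotone.

The case $K\equiv1$ explains why (5) is one-sided. Let $n$ be even and $\pi_0=\pi_1$. The two class counts are equal with probability of order $n^{-1/2}$, and then $T_n(p)=S_n/n=1$ while $L_n=\frac12$.

**EXAMPLE 3.** Fix a finite family of sets closed under union and intersection, and a submodular penalty on it. Let $\Phi(A)$ be the penalty of $A$ plus the number of errors made on the data by deciding 1 exactly on $A$. Then $\Phi$ is submodular, and we use its smallest minimizer $A$. Isotonic classification on a finite ordered set is of this kind, as is minimum cut classification on a fixed graph.

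Monotonicity follows from the argument of Topkis [17]. After adding $(x',1)$, let the criterion be $\Phi'$ and its smallest minimizer $A'$. Then

$$0\le\Phi'(A\cup A')-\Phi'(A')\le\Phi(A\cup A')-\Phi(A')\le\Phi(A)-\Phi(A\cap A').$$

So $A\cap A'$ minimizes $\Phi$, and $A\subset A'$. For $(x',0)$ the roles of the two criteria are reversed. The bounds do not depend on the size of the family.

**EXAMPLE 4.** Suppose that $M$ monotone rules are listed in advance, possibly using different reductions of $X$. Give their errors and thinned estimates the superscripts $1,\dots,M$. Put $t=1+\log4M$ and $\Delta=\max_i(L_n^i-T_n^i(p))$. Summing (5) over the list and integrating the tail gives $E\Delta^+\le p+5t/(np)$. If $I$ is an index minimizing $T_n^i(p)$, then by (6b)

$$EL_n^I\le\min_iEL_n^i+\frac{np+1}{\sigma}+p+\frac{5t}{np}. \tag{7}$$

Every rule in (7) is trained on all $n$ observations. Fix positive class probabilities and take $np=t^{1/2}n^{1/4}$. The remainder is $O(t^{1/2}n^{-1/4})$, and it tends to zero whenever $\log M=o(n^{1/2})$.

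In particular, take finitely many reductions into Euclidean spaces, and list the $k$-nearest neighbor majority rules for each reduction and every $k\le n$. Let $R_0$ be the least of the Bayes risks of the reductions. Stone's theorem [16] gives $\min_iEL_n^i\to R_0$, so $EL_n^I\to R_0$ by (7). Since $T_n^I(p)\ge R_0-\Delta$, (6b) also shows that $T_n^I(p)\to R_0$ in the mean.

**PROOF OF THEOREM 1.** We use Harris's inequality [13] in the following form. If a random subset $G$ of a finite set contains each element independently, and $F_1,\dots,F_N$ are nonnegative nonincreasing functions of $G$, then $E\prod F_i\ge\prod EF_i$.

Products like (8) below are familiar in confidence bounds for means of independent variables [19]. The content of the lemma is that the same inequality holds for the dependent quantities $e_i(p)$.

**LEMMA.** *Let $Z_1,\dots,Z_N$ be independent with common law $\mu$. For $G\subset\{1,\dots,N\}$ let $f_G(z)\in[0,1]$ be a measurable function of $z$ and $(Z_j)_{j\notin G}$. Suppose that $f_G\le f_{G'}$ whenever $G\subset G'$. Let $E_q$ denote averaging, with the data fixed, over a set $G$ that contains each index independently with probability $q$. Put*

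$$\ell=\int f_\emptyset\,d\mu,\qquad e_i(q)=E_q\,f_{G\cup\{i\}}(Z_i).$$

*Then, for $0<p\le1$ and $\lambda=p/2$,*

$$E\prod_{i=1}^N\{1+\lambda(\ell-e_i(p))\}\le1. \tag{8}$$

*Consequently, for $t>0$,*

$$P\Big[\sum_{i=1}^N(\ell-e_i(p))>\frac{2t}{p}+\frac{Np}{2}\Big]\le e^{-t}. \tag{9}$$

To prove the lemma, first fix $G$ and put $\ell_G=\int f_G\,d\mu\ge\ell$. Given $(Z_j)_{j\notin G}$, the variables $f_G(Z_i)$, $i\in G$, are independent with mean $\ell_G$. All factors below are nonnegative, so

$$E\prod_{i\in G}\{1+\ell-f_G(Z_i)\}\le E\prod_{i\in G}\{1+\ell_G-f_G(Z_i)\}=1.$$

It follows that $EW\le1$, where

$$W=\sum_G\lambda^{|G|}(1-\lambda)^{N-|G|}\prod_{i\in G}\{1+\ell-f_G(Z_i)\}.$$

Now hold the data fixed and set

$$q=\frac{\lambda(1+\ell)}{1+\lambda\ell}\le p,\qquad\text{so that}\qquad 1-q=\frac{1-\lambda}{1+\lambda\ell}.$$

Taking $1+\ell$ out of each factor in $W$ gives

$$W=(1+\lambda\ell)^N\,E_q\prod_{i=1}^N\Big\{1-\frac{I_{[i\in G]}\,f_{G\cup\{i\}}(Z_i)}{1+\ell}\Big\}.$$

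Each factor in braces is a nonnegative nonincreasing function of $G$. The set $G\cup\{i\}$ is independent of the event $[i\in G]$, so the mean of the $i$th factor is

$$1-\frac{q\,e_i(q)}{1+\ell}=1-\frac{\lambda e_i(q)}{1+\lambda\ell}.$$

Harris's inequality and $e_i(q)\le e_i(p)$ now give

$$W\ge\prod_{i=1}^N\{1+\lambda(\ell-e_i(q))\}\ge\prod_{i=1}^N\{1+\lambda(\ell-e_i(p))\}.$$

This proves (8). Since $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, the last product is at least $\exp\{\lambda\sum_i(\ell-e_i(p))-\lambda^2N\}$. Markov's inequality gives (9), and the lemma is proved.

Returning to the theorem, put

$$\ell_y=\mu_y\{x:\delta(x;D_n)\ne y\},$$

with $\mu_y$ chosen arbitrarily if $\pi_y=0$. Then $L_n=\pi_0\ell_0+\pi_1\ell_1$.

Fix $y$, and condition on all the labels and on the observations with label $1-y$. The remaining $N_y$ observations are independent with law $\mu_y$. Let $f_G(x)$ indicate that the decision at $x$ differs from $y$ when the members of class $y$ indexed by $G$ are deleted. By (3), $f_G$ increases with $G$. The lemma applies, with $\ell=\ell_y$ and with the $e_j(p)$ of (4).

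Adding (9) over the two classes shows that, with probability at least $1-2e^{-t}$,

$$\frac{N_0\ell_0+N_1\ell_1}{n}-T_n(p)\le\frac{4t}{np}+\frac p2.$$

By Hoeffding's inequality, with probability at least $1-2e^{-t}$,

$$L_n-\frac{N_0\ell_0+N_1\ell_1}{n}\le\Big|\pi_1-\frac{N_1}{n}\Big|\le\Big(\frac t{2n}\Big)^{1/2}\le\frac{t}{4np}+\frac p2.$$

These two inequalities prove (5). ∎

**PROOF OF THEOREM 2.** The first step adapts the classical bound on the total influence of a monotone Boolean function ([14], Chapter 2). Put

$$u_y=P[\theta(n)\ne\theta(n-1)\mid\theta_n=y].$$

The decision $\theta(n-1)$ is independent of $\theta_n$, so (3) gives

$$E[\theta(n)\mid\theta_n=1]-E[\theta(n)\mid\theta_n=0]=u_0+u_1.$$

By symmetry of the rule and the Cauchy–Schwarz inequality,

$$\sigma^2(u_0+u_1)=n\operatorname{Cov}(\theta(n),\theta_n)=\operatorname{Cov}\Big(\theta(n),\sum_{j=1}^n\theta_j\Big)\le\frac\sigma2.$$

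This proves the first inequality of (6a). The second follows from (2).

For (6b), note that $ET_n(p)$ is the probability of misclassifying $X$ from $D_{n-1}$ after the observations with label $\theta$ have been thinned. Condition on $\theta=1$; the other case is symmetric.

Let $a(i,j)$ be the probability of deciding 1 at a point drawn from $\mu_1$, when the sample consists of $i$ independent observations from class 1 and $j$ from class 0. By (3), $a$ is nondecreasing in $i$ and nonincreasing in $j$. Hence $\alpha(i)=a(i,n-1-i)$ is nondecreasing on $0\le i\le n-1$. Put $\alpha(i)=0$ for $i<0$.

Let $N$ be the number of ones among $\theta_1,\dots,\theta_{n-1}$. Mark each of the $n-1$ indices independently with probability $p$. Let $r$ be the number marked, and let $r'\le r$ be the number marked that have label 1. Then $r$ is independent of $N$. Thinning increases the conditional probability of error by

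$$E[a(N,n-1-N)-a(N-r',n-1-N)]\le E[\alpha(N)-\alpha(N-r')]\le E[\alpha(N)-\alpha(N-r)].$$

For fixed $r$, the nonnegative numbers $\alpha(i)-\alpha(i-r)$, $0\le i\le n-1$, have sum at most $r$. The increase is therefore at most $np\max_iP[N=i]$.

The variance of $N$ is $v=(n-1)\pi_0\pi_1\ge\sigma^2/2$. For $|u|\le\pi$, its characteristic function has modulus at most $\exp(-2v\sin^2(u/2))\le\exp(-2vu^2/\pi^2)$. Fourier inversion gives

$$\max_iP[N=i]\le\Big(\frac{\pi}{8v}\Big)^{1/2}\le\frac1\sigma.$$

Thus $ET_n(p)-EL_{n-1}\le np/\sigma$. Also $|EL_{n-1}-EL_n|\le1/(2\sigma)$ by (6a), which proves (6b).

Finally let $1\le t\le\sigma$ and $np=(t\sigma)^{1/2}$. Both $p$ and $1/\sigma$ are at most $(t/\sigma)^{1/2}$, so (6b) gives $E(U_n-L_n)\le8(t/\sigma)^{1/2}$. Applying (5) with $t$ replaced by $t+np\varepsilon/5$ gives

$$E(L_n-U_n)^+\le\int_0^\infty4e^{-t-np\varepsilon/5}\,d\varepsilon=\frac{20e^{-t}}{np}\le7.5\,(t/\sigma)^{1/2}.$$

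Since $E|U_n-L_n|=E(U_n-L_n)+2E(L_n-U_n)^+$, (6c) follows. ∎

**PROOF OF THEOREM 3.** The rule will be a union of many rarely active pieces, as in the tribes function of Ben-Or and Linial [1]. A piece that is exactly at its threshold selects a coordinate about whose mean the data say nothing. A related selection of a coordinate is used for unrestricted rules in [8].

Interchanging the labels preserves (3), so assume $\pi_0\ge\frac12$. Put $\nu=n\pi_0\ge\sigma^2$. Fix an integer $h$ with $1\le h\le\sigma/16$, and set

$$b=(h\sigma)^{-1/2},\qquad\gamma=hb=(h/\sigma)^{1/2}.$$

Then $b\le\frac14$, $\sigma^{-1/2}\le\gamma\le\frac14$, $\gamma b=1/\sigma$ and $\nu b\ge4\sigma$. Let $s$ be an even integer within 1 of $(1-\gamma)\nu b$.

Call an integer $N$ *central* if $|N-\nu|\le2\sigma$. For central $N$ we have $s/(Nb)=1-\gamma+O(1/\sigma)$, with an absolute implied constant. If $\sigma_0$ is large enough, then

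$$1-2\gamma\le s/(Nb)\le1-\gamma/2. \tag{10}$$

Write $B_N(j)$ for the binomial probabilities with parameters $N$ and $b$. For central $N$ and $1\le j\le s$, (10) gives

$$e^{-3/\sigma}\le\frac{B_N(s)}{B_{N-1}(s)}=\frac{1-b}{1-s/N}\le1,\qquad\frac{B_N(j-1)}{B_N(j)}=\frac{j(1-b)}{(N-j+1)b}\le1-\frac\gamma2.$$

So $B_N(s)$ varies by a factor of at most $e^{12}$ over central $N$, and $\sum_{j\le s}B_N(j)\le2B_N(s)/\gamma$. Let $Q$ be the least integer with $QB_N(s)\ge8h$ for all central $N$. For every central $N$,

$$8h\le QB_N(s)\le9e^{12}h,\qquad Q\sum_{j\le s}B_N(j)\le18e^{12}/b. \tag{11}$$

*The distributions.* A point $x$ has $Q$ blocks. Each block is either absent or is a vector in $\{0,1\}^d$, where $d$ is chosen below. Under $\mu_1$ all blocks are absent. Under $\mu_0$ the blocks are independent and each is present with probability $b$. When block $i$ is present, its coordinates are independent with means $q_{i1},\dots,q_{id}\in\{\frac14,\frac34\}$.

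The family consists of all choices of the $q_{ij}$. Give it the uniform prior. All probabilities below include this prior, and it suffices to prove the lower bounds for them.

*The rule.* Let $m_i$ be the number of class 0 observations in which block $i$ is present. Call the block *critical* if $m_i=s$. For a critical block, let $j(i)$ be the first *balanced* coordinate, meaning one that has exactly $s/2$ ones among those $s$ observations. If there is none, let $j(i)=1$. Define a set $A_i$ as follows:

- if $m_i<s$, it contains all $x$ in which block $i$ is present;
- if $m_i=s$, it contains all $x$ in which block $i$ is present and has a 1 in coordinate $j(i)$;
- if $m_i>s$, it is empty.

Decide 1 on $\bigcup_iA_i$. A new observation from class 1 changes nothing. A new observation from class 0 leaves $A_i$ unchanged if block $i$ is absent from it, and otherwise can only shrink $A_i$. The rule is therefore monotone.

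Let $J$ be the number of critical blocks and $H$ the number of blocks with $m_i\le s$. Class 1 is always misclassified, so independence of the blocks gives

$$L_n=1-\pi_0(1-b)^{H-J}\prod_{i\text{ critical}}(1-b\,q_{i,j(i)}). \tag{12}$$

*A likely event.* Put $C=216e^{12}$. Let $\mathcal E$ be the event that $J\ge h$, that $H\le C/b$, and that every critical block has a balanced coordinate. This event is determined by the data.

The class 0 count is central with probability at least $\frac34$. Given a central count, $J$ is binomial with mean at least $8h$, so Chebyshev's inequality gives $P[J<h]\le\frac16$. By (11) and Markov's inequality, $P[H>C/b]\le\frac1{12}$.

Given the labels and the pattern of present blocks, the coordinates of a critical block are balanced independently, each with probability $\binom{s}{s/2}(3/16)^{s/2}>0$. Choose $d$ so large that the third condition fails with conditional probability at most $\frac1{12}$. Then

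$$P(\mathcal E)\ge\tfrac34\cdot\tfrac23=\tfrac12.$$

*The posterior.* On $\mathcal E$, single out the parameters $q_{i,j(i)}$ of the first $h$ critical blocks. Let $\mathscr B$ be the $\sigma$-algebra generated by the data, any randomization in $V$, and all the other parameters.

The likelihood factors over the $q_{ij}$, and a balanced coordinate has the same likelihood under $\frac14$ as under $\frac34$. On $\mathcal E$, the $h$ chosen parameters are therefore conditionally independent and uniform on $\{\frac14,\frac34\}$ given $\mathscr B$. By (12), raising any one of them from $\frac14$ to $\frac34$ raises $L_n$ by at least

$$\tfrac12\pi_0\,b\,(1-b)^H\ge c_1b,\qquad c_1=4^{-C-1}. \tag{13}$$

For (a), take $h=1$. On $\mathcal E$, the conditional law of $L_n$ has two equally likely values at least $c_1b$ apart, while $V$ is $\mathscr B$-measurable. Hence

$$E|V-L_n|\ge c_1b/4=c_1\sigma^{-1/2}/4.$$

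For (b), take $h=\min\{\lfloor t/2\rfloor,\lfloor\sigma/16\rfloor\}$. On $\mathcal E$, let $\bar L$ be the value of (12) when all $h$ chosen parameters equal $\frac34$. It is $\mathscr B$-measurable, and $L_n=\bar L$ with conditional probability $2^{-h}$. The assumed confidence of $V$ gives

$$P(\mathcal E\cap[V<\bar L])\le2^hP[L_n>V]\le2^{t/2}e^{-t}\le\tfrac14,$$

because $t\ge3$. So $\mathcal E\cap[V\ge\bar L]$ has probability at least $\frac14$. On this event, (13) gives

$$E[(V-L_n)^+\mid\mathscr B]\ge E[\bar L-L_n\mid\mathscr B]\ge c_1bh/2.$$

Therefore $E(V-L_n)^+\ge c_1(h/\sigma)^{1/2}/8$. Since $h\ge\min\{t,\sigma\}/32$, the proof is complete. ∎
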